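# A Unified Impossibility Result for Lower Invariant Random Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mennle and Seuken (2020) proved two impossibility results for random assignment mechanisms that are *ordinally efficient* and *lower invariant*. The first adds *upper invariance* and *symmetry*. The second adds *swap monotonicity*, *anonymity*, *neutrality*, and *non-bossiness*. Both lists imply a property that we call *directness*: if swapping two consecutively ranked objects changes an agent's lottery, then it changes the probabilities of both objects. We prove that with $n\ge 4$ agents, $n$ objects, and strict preferences, no mechanism is lower invariant, direct, ordinally efficient, and symmetric. This implies both results, as well as the impossibility result of Bogomolnaia and Moulin (2001). In particular, the second result needs neither neutrality nor non-bossiness, and symmetry can replace anonymity. It also follows that, in this setting, every ordinally efficient and symmetric mechanism can be manipulated by an agent who compares lotteries lexicographically from the worst object upward. Finally, we construct a mechanism that satisfies all axioms of the second result once swap monotonicity requires only one of its two inequalities to be strict.

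## 1 Model

There are $n$ agents, forming the set $N$, and $n$ objects, forming the set $M$. Every agent $i$ reports a strict preference order $P_i$ over $M$, and $\boldsymbol P=(P_i)_{i\in N}$ is a *preference profile*. The best object in an order has *rank* $1$, and the worst has rank $n$.

An *assignment* is a non-negative matrix $x=(x_{i,j})_{i\in N,j\in M}$ whose rows and columns sum to $1$. Its row $x_i$ is the lottery of agent $i$. A *mechanism* $\varphi$ selects an assignment $\varphi(\boldsymbol P)$ at every preference profile.

## 2 Properties of Mechanisms

### 2.1 Ordinal Efficiency

**Definition 1** (Ordinal Efficiency). An assignment $y$ *strictly ordinally dominates* $x$ at $\boldsymbol P$ if $y\neq x$ and, for all $i$ and $k$, agent $i$'s total probability for its $k$ best objects is at least as large under $y$ as under $x$. A mechanism is *ordinally efficient* if it never selects an assignment that is strictly ordinally dominated at the reported profile.

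### 2.2 Incentive Properties

In the next two definitions, $\boldsymbol P'$ is any profile that differs from $\boldsymbol P$ only in the report of one agent $i$. We write $x=\varphi(\boldsymbol P)$ and $x'=\varphi(\boldsymbol P')$.

**Definition 2** (Strategyproofness). $\varphi$ is *strategyproof* if, for all such pairs and all $k$, the $k$ best objects under $P_i$ have at least as much total probability in $x_i$ as in $x_i'$.

**Definition 3** (UL-Strategyproofness; Cho, 2018). $\varphi$ is *upward lexicographically (UL) strategyproof* if, for all such pairs with $x_i\ne x_i'$, we have $x_{i,h}<x'_{i,h}$ for the worst object $h$ under $P_i$ at which the two lotteries differ.

UL-strategyproofness is implied by strategyproofness. It concerns only extremely risk-averse agents, who first minimize the probability of their worst object, then that of their second worst, and so on.

A *swap* is a pair $(\boldsymbol P,\boldsymbol P')$ as above in which $P_i$ ranks some object $j$ immediately above some object $j'$, and $P_i'$ is obtained by exchanging the two.

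**Definition 4** (Upper and Lower Invariance). $\varphi$ is *upper invariant* if, for every swap, $x_{i,h}=x'_{i,h}$ for all objects $h$ that $P_i$ ranks above $j$. It is *lower invariant* if the same holds for all objects $h$ that $P_i$ ranks below $j'$.

**Definition 5** (Swap Monotonicity). $\varphi$ is *swap monotonic* if every swap with $x_i\neq x_i'$ satisfies
$$x_{i,j}>x'_{i,j}\quad\text{and}\quad x_{i,j'}<x'_{i,j'}.$$

Mennle and Seuken (2021) explain this axiom as asking for a response that is both direct and monotonic. We turn these two aspects into separate axioms.

**Definition 6** (Directness). $\varphi$ is *direct* if every swap with $x_i\neq x_i'$ satisfies
$$x_{i,j}\ne x'_{i,j}\quad\text{and}\quad x_{i,j'}\ne x'_{i,j'}.$$

**Definition 7** (Weak Swap Monotonicity). $\varphi$ is *weakly swap monotonic* if every swap with $x_i\neq x_i'$ satisfies
$$x_{i,j}\ge x'_{i,j}\quad\text{and}\quad x_{i,j'}\le x'_{i,j'},$$
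with at least one strict inequality.

A mechanism is swap monotonic if and only if it is direct and weakly swap monotonic. Upper and lower invariance together also imply directness. Under these two axioms, a swap can change only the entries $x_{i,j}$ and $x_{i,j'}$ of $x_i$. Their sum is fixed, so either both change or neither does.

### 2.3 Fairness Properties

**Definition 8** (Symmetry and Anonymity). $\varphi$ is *symmetric* if agents with the same report always receive the same lottery. It is *anonymous* if permuting the agents' reports permutes their lotteries accordingly.

Every anonymous mechanism is symmetric.

### 2.4 Other Properties

**Definition 9** (Neutrality and Non-bossiness). $\varphi$ is *neutral* if renaming the objects in all reports permutes the columns of the assignment accordingly. It is *non-bossy* if every swap with $x_i=x_i'$ satisfies $x=x'$.

## 3 Prior Results

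Our starting point consists of the following four theorems.

**Theorem** (Theorem 2 in Bogomolnaia and Moulin, 2001). *If $n\geq4$, then strategyproofness, ordinal efficiency, and symmetry are incompatible.*

**Theorem** (Theorem 1 in Mennle and Seuken, 2021). *Strategyproofness is equivalent to the conjunction of swap monotonicity, upper invariance, and lower invariance.*

**Theorem** (Theorem 1 in Mennle and Seuken, 2020). *If $n\geq4$, then upper invariance, lower invariance, ordinal efficiency, and symmetry are incompatible.*

**Theorem** (Theorem 2 in Mennle and Seuken, 2020). *If $n\geq4$, then swap monotonicity, lower invariance, ordinal efficiency, anonymity, neutrality, and non-bossiness are incompatible.*

Chun and Yun (2020) also prove the third statement, phrased in terms of *upper-contour strategy-proofness*. Other work keeps full strategyproofness and instead restricts the preference domain (Kasajima, 2013) or weakens efficiency in the presence of outside options (Martini, 2016; Basteck and Ehlers, 2026).

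Two positive results are relevant. The *Probabilistic Serial* mechanism (PS) is swap monotonic, upper invariant, ordinally efficient, anonymous, neutral, and non-bossy (Bogomolnaia and Moulin, 2001; Mennle and Seuken, 2020, 2021). The *Rawlsian rule* of Demeulemeester and Pereyra (2026) is lower invariant, ordinally efficient, anonymous, and non-bossy. Lower invariance alone therefore does not cause an impossibility.

## 4 A New Impossibility Result and Its Limits

The two impossibility results of Mennle and Seuken (2020) have separate proofs, and the second needs considerably more axioms. It leaves open whether a bossy or non-neutral mechanism could be swap monotonic, lower invariant, ordinally efficient, and symmetric. Since both lists of axioms imply directness, we ask whether directness is the common cause of the two results.

We show that it is. We then show that the other half of swap monotonicity causes no such conflict.

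### 4.1 An Impossibility Result without Neutrality and Non-bossiness

**Theorem 1.** *If $n\geq 4$, then no mechanism is lower invariant, direct, ordinally efficient, and symmetric.*

The first steps of the proof determine assignments one profile at a time, as in the prior work. The main step determines only that a certain probability is positive. It uses an alternating sum over a cube of profiles, a device known from the study of budget balance in Groves mechanisms (Walker, 1980).

*Proof.* Suppose that $\varphi$ has all four properties. We begin with $N=\{1,2,3,4\}$ and $M=\{a,b,c,d\}$, and we list probabilities in the order $a,b,c,d$. Define the preference orders
$$
\begin{aligned}
A&:\ a\succ b\succ c\succ d, &\qquad \bar A&:\ c\succ b\succ a\succ d,\\
B&:\ b\succ a\succ c\succ d, & \bar B&:\ b\succ c\succ a\succ d,\\
T&:\ a\succ b\succ d\succ c.
\end{aligned}
$$
A bar exchanges the names of $a$ and $c$. We use four facts about $x=\varphi(\boldsymbol P)$.

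**(F1)** *If agent $i$ prefers $j$ to $j'$ and agent $i'$ prefers $j'$ to $j$, then $x_{i,j'}=0$ or $x_{i',j}=0$.*

Otherwise, both agents would gain from exchanging a small amount of probability, contrary to ordinal efficiency.

**(F2)** *If $i$ is the only agent who prefers $j$ to $j'$, then $x_{i,j'}=0$.*

If $x_{i,j'}>0$, then no other agent has probability for $j$ by (F1). Thus $x_{i,j}=1$, and row $i$ sums to more than $1$.

**(F3)** *If all four reports end with the same sequence of objects, then every agent has probability $1/4$ for each object in this sequence.*

Fix an order $Q$ with this ending, and use induction on the number of agents whose report is not $Q$. Each such agent can reach $Q$ by swaps above the common ending. By lower invariance and the induction hypothesis, this agent has probability $1/4$ for each object in the ending. The agents who report $Q$, if there are any, share the remainder equally by symmetry. This last observation also covers the base case.

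**(F4)** *Suppose that agents 1 and 2 report $A$ and that agents 3 and 4 report orders from $\{B,\bar B\}$. Then an agent who reports $\bar B$ has probability $0$ for $a$. If $x_{1,c}=1/4$, the same holds for an agent who reports $B$.*

Let $x_{i,a}>0$ for some $i\in\{3,4\}$. Then $x_{1,a}<1/2$ by symmetry, $x_{1,b}=0$ by (F1), and $x_{1,d}=1/4$ by (F3). Hence $x_{1,c}>1/4$. Applying (F1) to $a$ and $c$ now shows that $i$ does not report $\bar B$.

Figure 1 summarizes how the remaining steps depend on each other.

$$
\begin{array}{ccccccccccc}
I&\to&II&\to&IV&\to&V&\to&VI&\to&VII\ \text{(contradiction)}\\
&&&&\uparrow&&&&&&\uparrow\\
&&&&III&&&&&&\text{mirror image of }VI
\end{array}
$$

*Figure 1: Dependencies between the steps of the proof.*

Let $v=(0,\,1/2,\,1/4,\,1/4)$.

**$I$:** At $\boldsymbol P^{(I)}=(A,A,A,B)$, agent 4 has probability $1/4$ for each of $c$ and $d$ by (F3), and probability $0$ for $a$ by (F2). Its lottery is therefore $v$.

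**$I\to II$:** Let agent 4 swap $a$ and $c$, which gives $\boldsymbol P^{(II)}=(A,A,A,\bar B)$. By (F2), its probability for $a$ is still $0$. By directness, its lottery is still $v$. Symmetry yields
$$
\varphi(\boldsymbol P^{(II)})=\begin{pmatrix}1/3&1/6&1/4&1/4\\1/3&1/6&1/4&1/4\\1/3&1/6&1/4&1/4\\0&1/2&1/4&1/4\end{pmatrix}.
$$

**$III$:** At $\boldsymbol P^{(III)}=(A,A,B,B)$, the last two columns are given by (F3). Then (F4) shows that agents 3 and 4 have probability $0$ for $a$, so that
$$
\varphi(\boldsymbol P^{(III)})=\begin{pmatrix}1/2&0&1/4&1/4\\1/2&0&1/4&1/4\\0&1/2&1/4&1/4\\0&1/2&1/4&1/4\end{pmatrix}.
$$

**$II\,\&\,III\to IV$:** At $\boldsymbol P^{(IV)}=(A,A,B,\bar B)$, agents 3 and 4 again both receive $v$:

1. This profile is reached from $\boldsymbol P^{(III)}$ when agent 4 swaps $a$ and $c$. Its probability for $a$ remains $0$ by (F4), so its lottery remains $v$ by directness.
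2. The profile is also reached from $\boldsymbol P^{(II)}$ when agent 3 swaps $a$ and $b$. By lower invariance, agent 3 has probability $1/4$ for each of $c$ and $d$.
3. By symmetry, agents 1 and 2 have probability $1/4$ each for $c$.
4. By (F4), agent 3 has probability $0$ for $a$, so its lottery is $v$.

**$IV\to V$:** Let agent 3 swap $a$ and $c$, which gives $\boldsymbol P^{(V)}=(A,A,\bar B,\bar B)$. By (F4) and directness, agent 3 still receives $v$. By symmetry, so does agent 4, and
$$
\varphi_{1,c}(A,A,\bar B,\bar B)=1/4. \tag{1}
$$

**$V\to VI$:** We show that
$$
\varphi_{1,c}(A,A,\bar A,\bar B)>0\quad\text{or}\quad\varphi_{1,c}(A,A,\bar B,\bar A)>0. \tag{2}
$$
Consider the eight triples
$$
\boldsymbol Q=(Q_2,Q_3,Q_4)\in\{A,\bar A\}\times\{\bar B,\bar A\}\times\{\bar B,\bar A\}
$$
of reports by agents 2, 3, and 4, and define
$$
\gamma(\boldsymbol Q)=\varphi_{1,c}(A,\boldsymbol Q),\qquad \pi(\boldsymbol Q)=\varphi_{1,d}(T,\boldsymbol Q)-\tfrac14 .
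$$

1. *We have $\gamma(\boldsymbol Q)=0$ if and only if $\pi(\boldsymbol Q)=0$.* Agent 1 moves from $A$ to $T$ by swapping $c$ and $d$. We have $\varphi_{1,d}(A,\boldsymbol Q)=1/4$ by (F3) and $\varphi_{1,c}(T,\boldsymbol Q)=0$ by (F2). The swap thus changes agent 1's probabilities for $c$ and $d$ by $-\gamma(\boldsymbol Q)$ and $\pi(\boldsymbol Q)$, respectively. The claim follows from directness.

2. *The alternating sum of $\pi$ vanishes.* Column $d$ sums to $1$, so
$$
\pi(\boldsymbol Q)=\tfrac34-\sum_{i=2}^4\varphi_{i,d}(T,\boldsymbol Q).
$$
Both possible reports of an agent $i\ge2$ rank $d$ last, so they are connected by swaps among $a,b,c$. By lower invariance, $\varphi_{i,d}(T,\boldsymbol Q)$ does not depend on $Q_i$. Let $t(\boldsymbol Q)$ be the number of entries of $\boldsymbol Q$ that equal $\bar A$. Each term on the right is independent of at least one coordinate, and therefore
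$$
\sum_{\boldsymbol Q}(-1)^{t(\boldsymbol Q)}\,\pi(\boldsymbol Q)=0. \tag{3}
$$

3. *If $Q_2=\bar A$, then $\gamma(\boldsymbol Q)=0$.* In this case, agent 1 is the only agent who prefers $a$ to $c$, and (F2) applies.

4. *We have $\gamma(A,\bar A,\bar A)=0$.* Otherwise, (F1) implies that agents 3 and 4 have probability $0$ for $a$ and $b$ at $(A,A,\bar A,\bar A)$. By (F3), each of them would then have probability $3/4$ for $c$, which is infeasible.

By observations 1, 3, and 4, five of the eight terms in (3) are zero. What remains is
$$
\pi(A,\bar B,\bar B)=\pi(A,\bar A,\bar B)+\pi(A,\bar B,\bar A).
$$
The left side is non-zero by (1) and observation 1. Hence one of the terms on the right is non-zero, and observation 1 gives (2).

**$VI\to VII$:** Take a profile at which an inequality in (2) holds. By symmetry, agents 1 and 2 both have positive probability for $c$. If either one of them switches from $A$ to $B$, then it keeps this probability by lower invariance. We have shown:

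> $(\ast)$ There is a pair $(Q_3^*,Q_4^*)\in\{(\bar A,\bar B),(\bar B,\bar A)\}$ such that, at both $(A,B,Q_3^*,Q_4^*)$ and $(B,A,Q_3^*,Q_4^*)$, the agent who reports $B$ has positive probability for $c$.

Now exchange the names of objects $a$ and $c$, of agents 1 and 3, and of agents 2 and 4. This turns $\varphi$ into a mechanism that again satisfies the four axioms. It need not equal $\varphi$, so neither neutrality nor anonymity is involved. Applying $(\ast)$ to that mechanism and translating back gives the following statement about $\varphi$:

> $(\ast\ast)$ There is a pair $(Q_1^*,Q_2^*)\in\{(A,B),(B,A)\}$ such that, at both $(Q_1^*,Q_2^*,\bar A,\bar B)$ and $(Q_1^*,Q_2^*,\bar B,\bar A)$, the agent who reports $\bar B$ has positive probability for $a$.

Both statements apply to $\boldsymbol P^{(VII)}=(Q_1^*,Q_2^*,Q_3^*,Q_4^*)$. The agent who reports $B$ prefers $a$ to $c$ and has positive probability for $c$. The agent who reports $\bar B$ prefers $c$ to $a$ and has positive probability for $a$. This contradicts (F1).

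For $n>4$, we use the same embedding as the prior work. Let the additional objects be $e_5,\dots,e_n$. For each agent $k\ge5$, fix a report that ranks $e_k$ first. Let agents 1 to 4 rank $a,b,c,d$ in any order, followed by $e_5,\dots,e_n$.

Let $x$ be the assignment at such a profile. By feasibility, the total probability of agents 1 to 4 for the additional objects equals the total probability of the additional agents for $a,b,c,d$. We can therefore give $e_k$ entirely to agent $k$ for every $k\geq 5$, and use the released shares of $a,b,c,d$ to fill up the lotteries of agents 1 to 4. If this changed $x$, the result would strictly ordinally dominate $x$. Thus $x_{k,e_k}=1$ for all $k\ge5$.

Consequently, $\varphi$ induces a mechanism for four agents and four objects. This mechanism inherits all four axioms, which we have shown to be impossible. $\square$

Theorem 1 implies all three impossibility results of Section 3, because directness follows from swap monotonicity and also from the two invariance axioms together. In particular, we obtain the following strengthening of Theorem 2 of Mennle and Seuken (2020).

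**Corollary 1.** *If $n\ge4$, then no mechanism is swap monotonic, lower invariant, ordinally efficient, and symmetric.*

None of the four axioms in Theorem 1 can be omitted:

- PS satisfies all but lower invariance.
- The Rawlsian rule satisfies all but directness.
- Random Serial Dictatorship satisfies all but ordinal efficiency.
- A serial dictatorship satisfies all but symmetry.

The bound on $n$ is also sharp, since Random Serial Dictatorship is ordinally efficient for $n\le3$ (Bogomolnaia and Moulin, 2001).

### 4.2 An Impossibility Result for Risk-Averse Agents

Under PS, truthful reporting is optimal for agents who compare lotteries lexicographically from the best object downward (Cho, 2018). It is also optimal for expected utility maximizers whose utilities fall off steeply enough from the top (Mennle and Seuken, 2021). Theorem 1 rules out the analogous guarantee at the other extreme.

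Let $u$ be a utility function that is consistent with an order $j_1\succ\dots\succ j_n$, and let $g_k=u(j_k)-u(j_{k+1})>0$. We call $u$ *$R$-risk-averse* if $g_{k+1}\ge R\,g_k$ for all $k\le n-2$.

**Corollary 2.** *Let $n\ge4$, and let $\varphi$ be ordinally efficient and symmetric. Then $\varphi$ is not UL-strategyproof. Moreover, there are a number $R>1$ and a swap $(\boldsymbol P,\boldsymbol P')$ by some agent $i$, both depending on $\varphi$, such that the swap strictly increases $i$'s expected utility for every $R$-risk-averse utility function consistent with $P_i$.*

*Proof.* By Theorem 1, some swap violates lower invariance or directness. Let $D\neq\emptyset$ be the set of objects at which $x_i$ and $x_i'$ differ.

The orders $P_i$ and $P_i'$ disagree only on the pair $\{j,j'\}$. They can therefore have different worst elements in $D$ only if $D$ contains both $j$ and $j'$ and no object below them. In that case the swap would violate neither axiom. Hence both orders have the same worst element $h$ in $D$. After exchanging $\boldsymbol P$ and $\boldsymbol P'$ if necessary, we have $\delta=x_{i,h}-x'_{i,h}>0$. This violates UL-strategyproofness.

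Let $\ell$ be the rank of $h$ under $P_i$. Since both lotteries sum to $1$, we have $\ell\ge2$. Let $F_k$ and $F_k'$ be the total probabilities in $x_i$ and $x_i'$ of the $k$ best objects under $P_i$. Then $F_k'=F_k$ for $k\ge\ell$, and $F'_{\ell-1}-F_{\ell-1}=\delta$. For an $R$-risk-averse utility function, the gain from the swap is
$$
\sum_{k=1}^{\ell-1}g_k\,(F_k'-F_k)\ \ge\ g_{\ell-1}\Big(\delta-\frac1{R-1}\Big).
$$
This is positive for $R>1+1/\delta$. $\square$

### 4.3 A Possibility Result without Directness

We now show that the axioms in Theorem 2 of Mennle and Seuken (2020) become compatible when swap monotonicity is replaced by weak swap monotonicity.

**Theorem 2.** *For every $n$, some mechanism is weakly swap monotonic, lower invariant, ordinally efficient, anonymous, neutral, and non-bossy.*

The idea of fixing probabilities rank by rank from the bottom comes from the Rawlsian rule of Demeulemeester and Pereyra (2026). At each rank, their rule lexicographically minimizes the sorted cumulative probabilities. We minimize the sum of squares of the individual probabilities instead, which lets us prove weak swap monotonicity. That property is the new part of Theorem 2.

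*Proof.* Fix a profile $\boldsymbol P$. The *rank* of an entry $e=(i,j)$ is the rank of $j$ under $P_i$. Let $E_k(\boldsymbol P)$ be the set of entries of rank $k$. Let $X_{n+1}$ be the set of all assignments, and for $k=n,\dots,1$, let
$$
X_k=\operatorname*{arg\,min}_{y\in X_{k+1}}\ \sum_{e\in E_k(\boldsymbol P)}y_e^2 .
$$
By induction, each $X_k$ is non-empty, compact, and convex. By strict convexity, its members agree on $E_k(\boldsymbol P)$. Thus $X_1$ consists of a single assignment $x$, and we set $\varphi(\boldsymbol P)=x$. For every $k$,
$$
X_k=\{\text{assignments }y:\ y_e=x_e\text{ for all entries }e\text{ of rank at least }k\}. \tag{4}
$$

**Anonymity and neutrality.** The construction does not refer to the names of agents or objects.

**Lower invariance.** A swap at ranks $k$ and $k+1$ leaves $E_n,\dots,E_{k+2}$ unchanged. It therefore leaves $X_{k+2}$ unchanged, and by (4) also all probabilities of rank at least $k+2$.

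**Ordinal efficiency.** Suppose that $y$ strictly ordinally dominates $x$, and let $k$ be the largest rank of an entry at which they differ. By (4), $y\in X_{k+1}$. Dominance implies $y_e\le x_e$ for all $e\in E_k(\boldsymbol P)$, and one of these inequalities is strict. This contradicts $x\in X_k$.

**Weak swap monotonicity and non-bossiness.** Consider a swap in which agent $i$ exchanges the objects $j$ and $j'$ of ranks $k$ and $k+1$ under $P_i$. Let $x=\varphi(\boldsymbol P)$ and $x'=\varphi(\boldsymbol P')$.

A *cycle* is a non-zero matrix $z$ with entries in $\{-1,0,1\}$ such that

- every non-zero row and column contains exactly one $+1$ and exactly one $-1$, and
- $z_e\,(x'_e-x_e)>0$ whenever $z_e\ne0$.

Every entry at which $x$ and $x'$ differ lies in the support of a cycle. To see this, draw an arc from an agent to an object if the corresponding probability increases, and the reverse arc if it decreases. The numbers $|x'_e-x_e|$ form a circulation, so every arc lies on a simple directed cycle.

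For a cycle $z$ and small $\varepsilon>0$, both $x+\varepsilon z$ and $x'-\varepsilon z$ are assignments. Let $\ell$ and $\ell'$ be the largest ranks in the support of $z$ under $\boldsymbol P$ and $\boldsymbol P'$, respectively. By (4), $x+\varepsilon z$ is feasible in the minimization for rank $\ell$ at $\boldsymbol P$. Likewise, $x'-\varepsilon z$ is feasible in the minimization for rank $\ell'$ at $\boldsymbol P'$. The first-order conditions give
$$
\sum_{e\in E_\ell(\boldsymbol P)}z_e\,x_e\ \ge\ 0\ \ge\sum_{e\in E_{\ell'}(\boldsymbol P')}z_e\,x'_e. \tag{5}
$$

*Claim: every cycle satisfies $z_{i,j}=-1$ or $z_{i,j'}=+1$.*

Suppose instead that $z_{i,j}\ge0$ and $z_{i,j'}\le0$. Call the entries $(i,j)$ and $(i,j')$ *special* and all others *ordinary*. Ordinary entries have the same rank under both profiles. The support of $z$ meets at least two rows, so it contains an ordinary entry.

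Let $\rho$ be the largest rank of an ordinary entry in the support. Let $s$ and $s'$ be the sums of $z_ex_e$ and of $z_ex'_e$ over the ordinary entries of rank $\rho$. By the definition of a cycle, $s<s'$. There are three cases.

1. *No special entry is in the support.* Then $\ell=\ell'=\rho$, and (5) reads $s\ge0\ge s'$, a contradiction.

2. *A special entry is in the support, and $\rho\le k$.* If $z_{i,j'}=-1$, then $(i,j')$ is the only entry of largest rank under $\boldsymbol P$ in the support. Then (5) gives $x_{i,j'}\le0$, although $x_{i,j'}>x'_{i,j'}\ge0$. If $z_{i,j}=+1$, then $(i,j)$ is the only entry of largest rank under $\boldsymbol P'$ in the support. Then (5) gives $x'_{i,j}\le0$, although $x'_{i,j}>x_{i,j}\ge0$.

3. *A special entry is in the support, and $\rho\ge k+1$.* Then $\ell=\ell'=\rho$. The only special entry that can occur in the left sum of (5) is $(i,j')$, and its contribution is non-positive. The only one that can occur in the right sum is $(i,j)$, and its contribution is non-negative. Again $s\ge0\ge s'$, a contradiction.

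This proves the claim.

If $x'_{i,j}>x_{i,j}$, then some cycle has $z_{i,j}=+1$. Row $i$ of this cycle contains no second $+1$, which contradicts the claim. Similarly, if $x'_{i,j'}<x_{i,j'}$, then some cycle has $z_{i,j'}=-1$ and no second $-1$ in row $i$, which also contradicts the claim. Hence
$$
x_{i,j}\ge x'_{i,j}\quad\text{and}\quad x_{i,j'}\le x'_{i,j'}.
$$
Finally, if $x\ne x'$, then a cycle exists, and by the claim one of these two inequalities is strict. This establishes both weak swap monotonicity and non-bossiness. $\square$

This mechanism marks the limit of Theorem 1, but it is not a practical substitute for PS. With the orders from Section 4.1, agent 4 receives $(0,0,3/4,1/4)$ at $(A,A,A,\bar B)$ and $(0,1/2,1/4,1/4)$ at $(A,A,A,B)$. An agent with true order $\bar B$ thus gains from reporting $B$ under every consistent utility function. Our results do not settle whether some lower invariant, ordinally efficient, and symmetric mechanism avoids all manipulations of this strong kind.

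Strategyproofness is the conjunction of weak swap monotonicity, directness, upper invariance, and lower invariance. Our two theorems determine which combinations of these four parts are attainable.

**Corollary 3.** *Let $n\ge4$, and let $S$ be any subset of these four axioms. There is an ordinally efficient and symmetric mechanism satisfying $S$ if and only if*

1. *$S$ does not contain lower invariance, or*
2. *$S$ contains neither directness nor upper invariance.*

*In both cases, the mechanism can be chosen anonymous, neutral, and non-bossy.*

*Proof.* In the first case, take PS. In the second, take the mechanism from Theorem 2. In every other case, $S$ implies both lower invariance and directness, and Theorem 1 applies. $\square$
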